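# Relaxed Pareto Set Identification on Random Instances: A Broken-Stick Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to find $k$ exactly Pareto optimal arms, with fixed confidence, when the $K$ mean vectors of a bandit are drawn at random in $[0,1]^D$. For one objective the answer is about $K^2$. For $D\ge2$, a continuous positive density and Gaussian noise, we show that a fraction $\rho<1$ of the Pareto set costs $K^{\gamma+o(1)}$ samples, where
$$\gamma=\max\Big\{1,\ 2-2\big(\tfrac{1-\rho}{D}\big)^{1/(D-1)}\Big\}.$$
Any fraction below $1-D/2^{D-1}$, a quarter for three objectives, therefore costs little more than pulling every arm once. A new sampling rule attains this exponent without knowing the density. The exponent of Adaptive Pareto Exploration is strictly larger for every $\rho$, by up to $1/2$. For $k=1$ we also obtain a gap-free guarantee: if $D\ge3$ and the means have arbitrary bounded densities, $O(K\log(1/\delta))$ samples suffice in expectation. This guarantee cannot be extended to $D=2$ or to $k=2$.

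## 1 Introduction

In Pareto Set Identification (PSI), a learner samples $K$ multivariate distributions in order to find those whose mean vectors are not dominated. Finding all of them can be very expensive. Kone, Kaufmann and Richert [15] therefore introduced a relaxation in which the learner may stop after finding $k$ optimal arms. They solved it with an algorithm called Adaptive Pareto Exploration (APE).

Their experiments on random instances show a strong interaction between $k$ and the number $D$ of objectives. With five arms, two objectives and a small tolerance, APE needs 811 samples on average for $k=1$ and 109,020 for $k=3$. With eight objectives the figures are 119 and 405 [15, Table 2]. This raises a question that does not appear to have been studied: *on a typical instance with many arms, how much of the Pareto set can be found cheaply, and what does the rest cost?*

The answer is governed by the longest piece of a stick broken at random into $D$ pieces. The cheap fraction of the Pareto set equals the probability that these pieces form a polygon.

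**Related work.** Guarantees for PSI are usually sums of inverse squared gaps [1]. For the $k$-relaxation, the gaps are truncated at the $k$-th largest margin of optimality [15, 16]. On our instances these sums exceed the optimal cost by a power of $K$. Asymptotically optimal methods [7, 8] concern a fixed instance with $\delta\to0$, whereas we fix $\delta$ and let $K$ grow.

A Pareto optimal arm can also be found by maximizing one objective [12] or a scalarization, which may be fixed [9] or random [11]. On our instances the top gap of each objective is of order $1/K$, so the first approach has quadratic cost. We follow the second approach for $k=1$, with a scalarization that is perturbed at every scale. Its analysis draws on isolation lemmas [18, 4] and on the use of summable perturbations to sharpen a maximum [6]. We combine it with Sequential Halving [14] and with the search-then-verify scheme of [13].

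Bandits with random means are classical for one objective [5]. The size of a random Pareto set is also well understood [3, 2], and we borrow from [2] the use of logarithmic coordinates. Here we need the margins of its elements as well.

**Outline and contributions.** Section 2 defines the problem and Section 3 presents two algorithms. Section 4 determines the optimal exponent and the exponent of APE. It then gives the gap-free bound for one arm and shows that its restrictions are necessary. Complete proofs are in the appendices.

## 2 Problem Setting

Arm $a\in[K]$ produces i.i.d. vectors with mean $\mu_a\in[0,1]^D$ and 1-subgaussian marginals. We call the rewards *Gaussian* if their law is $\mathcal N(\mu_a,I_D)$. We write $\|\cdot\|$ for the sup norm and $\mathbf 1=(1,\dots,1)$. As in [15], let
$$M(i,j)=\max_d(\mu_i^d-\mu_j^d),\qquad \omega_i=\min_{j\ne i}M(i,j).$$
Arm $j$ dominates arm $i$ if $M(i,j)<0$, so the Pareto set is $\mathcal S^\star=\{i:\omega_i\ge0\}$. We call $\omega_i$ the *margin* of $i$ and write $\omega^k$ for the $k$-th largest margin.

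**Definition 1.** A set $\hat S$ is correct for PSI-$k$ if $|\hat S|=k$ and $\hat S\subset\mathcal S^\star$, or if $|\hat S|<k$ and $\hat S=\mathcal S^\star$. An algorithm is $\delta$-correct if, on every instance, the probability that it stops with an incorrect set is at most $\delta$.

This is the relaxation of [15] with zero tolerance. We denote the number of pulls by $\tau$. Theorem 1 of [15] states that, with probability at least $1-\delta$, APE is correct and
$$\tau\le\sum_a\frac{88}{\tilde\Delta_a^2}\log\Big(\frac{2K(K-1)D}{\delta}\log\frac{12e}{\tilde\Delta_a}\Big),\qquad\tilde\Delta_a=\max(\Delta_a,\omega^k).\tag{1}$$
Here $\Delta_a=-\omega_a$ for a dominated arm. We will not need the value of $\Delta_a\geq 0$ for an optimal arm.

**Definition 2.** Random means are *regular* if they are i.i.d. with a fixed continuous positive density on $[0,1]^D$. They are *$(s,\Lambda)$-spread*, for $s>0$, if they are independent and $\mathbb P(\|\mu_a-z\|\le r)\le\Lambda r^s$ for all $a$, $z$ and $r$.

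Independent means with densities bounded by a common constant are spread with $s=D$. The densities may differ between arms, so randomly perturbed adversarial instances are included. The law of the means serves only to measure cost: correctness is required on every instance.

## 3 Two Sampling Strategies

### 3.1 Few Rivals First

Call $j$ a *rival* of $i$ as long as the data do not exclude that $j$ dominates $i$. Certifying $i$ requires sampling its rivals, and at precision $r$ each of them costs about $r^{-2}$ pulls. Given a budget $B$, our first algorithm therefore keeps only the candidates that have at most $Br^2$ rivals.

Let $n_\ell=\lceil128\cdot4^\ell\log(2K^2D(\ell+1)(\ell+2)/\delta)\rceil$. Let $\hat M_\ell(i,j)$ be $M(i,j)$ computed from the averages of the first $n_\ell$ samples of $i$ and $j$.

**Algorithm 1: Few Rivals First (FRF).** For each stage $B=K,2K,4K,\dots$, set $\mathcal C=[K]$ and $R_i=[K]$ for all $i$. Then, for $\ell=0,1,\dots$ and $r=2^{-\ell}$, repeat the following until $\mathcal C$ is empty.

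1. Remove from $\mathcal C$ every $i$ with $|R_i|>Br^2$.
2. Pull each arm of $A=\bigcup_{i\in\mathcal C}R_i$ until it has at least $n_\ell$ samples.
3. For $i\in\mathcal C$, replace $R_i$ by $\{j\in R_i:\hat M_\ell(i,j)\le r/2\}$. If $R_i=\{i\}$, certify $i$ and remove it from $\mathcal C$.

Stop as soon as $k$ distinct arms have been certified, and return them.

Like that of APE, this sampling rule does not depend on $k$. FRF is designed for instances with $\omega^k>0$. To cover the others, alternate its pulls with those of an independent run of APE, each at risk $\delta/2$, and return the first answer.

### 3.2 Rough Utility Search

For $k=1$ it is enough to maximize an increasing function of the means. Linear functions can be a poor choice. For points uniform in a disc, a linear function has a top gap of order $K^{-2/3}$, and resolving this gap takes $K^{4/3}$ samples. We use instead the random utility
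$$F(y)=\sum_{d=1}^D\Big[y^d+\sum_{\ell\ge0}\lambda_\ell\big(\xi_{\ell,d}\cos(2^\ell y^d)+\xi'_{\ell,d}\sin(2^\ell y^d)\big)\Big],\qquad\lambda_\ell=\frac{2^{-\ell}}{4(\ell+1)(\ell+2)},$$
where the coefficients $\xi,\xi'$ are independent and uniform on $[-1,1]$. All partial derivatives of $F$ lie in $[1/2,3/2]$.

**Algorithm 2: Rough Utility Search (RUS).** For each attempt $t=1,2,\dots$, draw a new $F$ and set $B=2^t$ and $\delta_t=\delta/(t(t+1))$. Every round below computes its estimates from fresh samples.

1. *Search.* Start with $A=[K]$. In round $m=0,1,\dots$, pull each arm of $A$ exactly $\lceil B2^m/(m+1)^2\rceil$ times and keep the $\lfloor|A|/2\rfloor$ arms with the largest $F(\hat\mu_a)$. Continue until a single arm $i$ remains.
2. *Verification.* Start with $R=[K]\setminus\{i\}$. In round $m=0,1,\dots$, pull $i$ and each arm of $R$ exactly $2^m$ times, and delete $j$ from $R$ if
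$$\hat M(i,j)>\vartheta_m:=2\sqrt{2^{-m}\log\big(D(m+1)(m+2)/\delta_t\big)}.$$
Return $\{i\}$ if $R$ becomes empty. Abandon the attempt if verification would exceed $BK\log(e/\delta_t)$ pulls.

**Lemma 1.** FRF is $\delta$-correct for PSI-$k$, and RUS is $\delta$-correct for PSI-$1$.

## 4 Theoretical analysis

Break a unit stick at $D-1$ independent uniform points, and let $\alpha_1,\dots,\alpha_D$ be the lengths of the pieces. The longest piece has distribution function [10]
$$\Phi(\theta)=\mathbb P\big(\max_d\alpha_d\le\theta\big)=\sum_{j=0}^D(-1)^j\binom Dj(1-j\theta)_+^{D-1}.$$
For $D\ge2$, this is an increasing bijection from $[1/D,1]$ to $[0,1]$. Let $q$ be its inverse. Let $\kappa_K=(\log K)^{D-1}/(D-1)!$, the typical size of the Pareto set for regular means. In all limits, $K\to\infty$ with $D$ and $\delta$ fixed.

**Theorem 1 (broken-stick law).** Let $D\ge2$ and $\delta<1/3$. Suppose that the means are regular and that $k=k_K\ge1$ satisfies $k/\kappa_K\to\rho\in[0,1)$. Set $\gamma=\max\{1,2q(\rho)\}$. For every $\varepsilon>0$:

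(a) FRF satisfies $\mathbb P(\tau\le K^{\gamma+\varepsilon})\to1$.

(b) With Gaussian rewards, every $\delta$-correct algorithm, even one that knows the density, satisfies $\limsup\mathbb P(\tau\le K^{\gamma-\varepsilon})\le3\delta$.

For $\theta\ge1/2$ we have $\Phi(\theta)=1-D(1-\theta)^{D-1}$, which gives the formula in the abstract. The exponent equals one up to $\rho=1-D/2^{D-1}$. This fraction is $0$, $1/4$, $1/2$ and $15/16$ for $D=2,3,4,8$.

**Theorem 2.** In the setting of Theorem 1, for any rewards with 1-subgaussian marginals, APE satisfies
$$K^{1+q(\rho)-\varepsilon}\le\tau\le K^{1+q(\rho)+\varepsilon}$$
with probability at least $1-\delta-o(1)$.

Since $0<q(\rho)<1$, APE is polynomially suboptimal for every $\rho$, and a sharper analysis cannot remove the loss. The cause is the roughly $K\omega^k$ arms that come within $\omega^k$ of the best value in a single objective. APE samples them to precision $\omega^k$, while FRF drops most of them early because they have many rivals. For $D=3$ the exponents are as follows.

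| Fraction $\rho$ of the Pareto set | $0$ | $1/4$ | $2/3$ | $\to1$ |
|---|---|---|---|---|
| APE | $4/3$ | $3/2$ | $5/3$ | $2$ |
| FRF and lower bound | $1$ | $1$ | $4/3$ | $2$ |

For a single arm, we can remove both the regularity assumption and all logarithms of $K$.

**Theorem 3 (one arm, without gaps).** Let the means be $(s,\Lambda)$-spread.

(a) If $s>2$, RUS satisfies $\mathbb E[\tau]\le CK\log(e/\delta)$ for all $K\ge2$ and $\delta\in(0,1)$, where $C$ depends only on $D$, $s$ and $\Lambda$.

(b) If $s\le2$, RUS satisfies $\mathbb P(\tau\le K^{2/s+\varepsilon})\to1$ for every $\varepsilon>0$.

RUS knows neither $s$ nor $\Lambda$. With three objectives and bounded densities, it finds an exactly optimal arm at the cost usually paid for a constant-accuracy approximation [17]. Both $D\ge3$ and $k=1$ are needed.

**Theorem 4.** Let the rewards be Gaussian and let $\delta<1/3$. The following hold for every $\delta$-correct algorithm.

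(a) For $k=1$, regular means and $D\le2$, we have $\mathbb E[\tau]=\infty$ for every $K\ge2$. For $D=2$, moreover, $\limsup\mathbb P(\tau\le cK\log K)\le2\delta$ for some $c>0$.

(b) For every $D\ge2$ and $\varepsilon>0$, there is a bounded density such that, for $k=2$ and i.i.d. means with this density, $\limsup\mathbb P(\tau\le K^{2-\varepsilon})\le3\delta$.

**Sketch of the proofs.** Write $1-\mu_i^d=K^{-\alpha_d}$. For a typical Pareto optimal arm, the box between $\mu_i$ and $\mathbf 1$ has volume about $1/K$. Its exponents therefore sum to one, and they are distributed like the pieces of the stick. Its margin is about the shortest side of the box, $K^{-\max_d\alpha_d}$. The first lemma makes this precise.

**Lemma 2.** For regular means, $D\ge2$ and $\theta>0$, we have $\#\{i:\omega_i>K^{-\theta}\}/\kappa_K\to\Phi(\theta)$ and $|\mathcal S^\star|/\kappa_K\to1$ in probability. In the setting of Theorem 1, $\omega^k=K^{-q(\rho)+o(1)}$ in probability.

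Every Gaussian instance with means in $[0,1)^D$ and $\omega^k>0$ requires a number of pulls of order $K+(\omega^k)^{-2}$ (Appendix D). On regular instances this turns out to be enough.

**Lemma 3.** In the setting of Theorem 1, with probability tending to one, FRF stops within $\big(K+(\omega^k)^{-2}\big)(\log K)^{O(1)}$ pulls.

The reason is that the expected cost of handling the rivals of an arm at precision $r$ is, up to constants, a convex function of $r$. It is thus largest at the coarsest or at the finest precision.

Theorem 3 rests on the following property of $F$: on any finite set, it turns distances into gaps.

**Lemma 4 (isolation at all scales).** Let $\mu_1,\dots,\mu_K$ be distinct points of $[0,1]^D$ and let $\eta\in(0,1)$. Almost surely, $F(\mu_a)$ has a unique maximizer $a=\ast$. With probability at least $1-\eta$, simultaneously for all $j\ne\ast$,
$$F(\mu_\ast)-F(\mu_j)\ge\frac{\eta\,r_j}{288D\log_2^4(4/r_j)},\qquad\text{where } r_j=\|\mu_j-\mu_\ast\|.$$

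Maximizing $F$ therefore costs roughly $\sum_jr_j^{-2}$, and the function $\|y\|^{-2}$ is locally integrable exactly when $D\ge3$.

## 5 Conclusion and perspective

On regular random instances, the $k$-relaxation has a phase transition at the fraction $1-D/2^{D-1}$ of the Pareto set. The optimal exponent is attained by giving priority to arms with few rivals. From three objectives on, a single optimal arm has linear cost under any bounded densities.

Our results concern large $K$, and we have not optimized constants or run experiments. The lower bounds for arbitrary algorithms use Gaussian noise. Bernoulli rewards have small variance near the corner $\mathbf 1$, so a variance-adaptive method may do better on them. It also remains to find the exact logarithmic factors in Theorem 1 and the analogous law for curved Pareto fronts.

## References

[1] P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. AISTATS, 2016.

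[2] Z.-D. Bai, L. Devroye, H.-K. Hwang, T.-H. Tsai. Maxima in hypercubes. *Random Structures & Algorithms*, 2005.

[3] O. Barndorff-Nielsen, M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.*, 1966.

[4] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[5] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.

[6] J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*, 1987.

[7] É. Crépon, A. Garivier, W. Koolen. Sequential learning of the Pareto front for multi-objective bandits. AISTATS, 2024.

[8] R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[9] M. Drugan, A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.

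[10] R. A. Fisher. Tests of significance in harmonic analysis. *Proc. Roy. Soc. A*, 1929.

[11] D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. ICML, 2020.

[12] C. Guan, M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

[13] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[14] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[15] C. Kone, E. Kaufmann, L. Richert. Adaptive algorithms for relaxed Pareto set identification. NeurIPS, 2023. arXiv:2307.00424.

[16] C. Kone, E. Kaufmann, L. Richert. Bandit Pareto set identification: the fixed budget setting. AISTATS, 2024.

[17] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

[18] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

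## Outline and Notation

Appendix A proves correctness and Appendix B proves Lemma 2. Appendix C contains the upper bounds, Appendix D the lower bounds, and Appendix E the analysis of APE.

We write $L=\log K$ and $x_a=\mathbf 1-\mu_a$, so that $M(i,j)\le r$ if and only if $x_j\le x_i+r\mathbf 1$ coordinatewise. For regular means, $\pi$ is the law of $x_a$ and $f$ is its density. The notation $u\lesssim v$ means $u\le L^{O(1)}v$, and "whp" means with probability tending to one. Positive constants $c,C$ may change from line to line.

## A Correctness

*Proof of Lemma 1.* For FRF, let $\mathcal E$ be the event that, for every arm $a$ and level $\ell$, the average of the first $n_\ell$ samples is within $2^{-\ell}/8$ of $\mu_a$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta/K$.

Let $N_i(r)=\{j:M(i,j)\le r\}$, a set that contains $i$. On $\mathcal E$ we have $|\hat M_\ell-M|\le r/4$ at level $r=2^{-\ell}$. After step 3 of this level, therefore,
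$$N_i(r/4)\subset R_i\subset N_i(r).\tag{2}$$
In particular, a certified arm has a positive margin.

For RUS, suppose that the search of attempt $t$ returns an arm $i$ dominated by some $j$. Verification uses fresh samples, so it deletes $j$ in round $m$ with probability at most
$$D\exp(-2^m\vartheta_m^2/4)=\frac{\delta_t}{(m+1)(m+2)}.$$
Summing over $m$ and $t$ gives $\delta$. ∎

## B Margins of a random instance

*Proof of Lemma 2.* Let $w=K^{-\theta}$ and $N=\#\{i:\omega_i>w\}$. We allow $\theta=\infty$, in which case $w=0$ and $N=|\mathcal S^\star|$ almost surely. Let $Q_x=[0,x+w\mathbf 1]\cap[0,1]^D$. Then $\omega_i>w$ if and only if no other $x_j$ lies in $Q_{x_i}$.

If $x$ is uniform on the cube, the variables $-\log x^d$ are independent standard exponentials. Their sum has a Gamma law, and is independent of their proportions $\alpha$, which are distributed like the pieces of the stick. Setting $u=K\prod_dx^d$, so that $x^d=(u/K)^{\alpha_d}$, we obtain
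$$\frac{\mathbb EN}{\kappa_K}=\int_0^K\Big(1-\frac{\log u}{L}\Big)^{D-1}\,\mathbb E_\alpha\Big[f(x)\big(1-\pi(Q_x)\big)^{K-1}\Big]\,du.$$

Fix $u>0$ and $\alpha$ with positive entries, so that $x\to0$.

- If $\max_d\alpha_d<\theta$, then $w=o(x^d)$ for all $d$, and $K\pi(Q_x)\to f(0)u$.
- If $\max_d\alpha_d>\theta$, then $w/x^d\to\infty$ for some $d$, and $K\pi(Q_x)\to\infty$.

Since $\pi(Q_x)\ge cu/K$, the integrand is at most $C(1+|\log u|)^{D-1}e^{-cu}$. By dominated convergence,
$$\frac{\mathbb EN}{\kappa_K}\to\Phi(\theta)\int_0^\infty f(0)e^{-f(0)u}\,du=\Phi(\theta).$$

For the second moment, start from
$$\mathbb E[N(N-1)]\le K^2\iint f(x)f(x')\big(1-\pi(Q_x\cup Q_{x'})\big)^{K-2}\,dx\,dx'$$
and make the same substitution for $x$ and $x'$. If $\alpha\ne\alpha'$ both have maximum below $\theta$, then
$$\pi(Q_x\cap Q_{x'})=O\big(K^{-\sum_d\max(\alpha_d,\alpha'_d)}\big)=o(1/K).$$
The integrand thus converges almost everywhere to the product of the two previous limits. Domination follows from $\pi(Q_x\cup Q_{x'})\ge c(u+u')/K$. Hence $\limsup\mathbb E[N(N-1)]/\kappa_K^2\le\Phi(\theta)^2$. As $\kappa_K\to\infty$, Chebyshev's inequality gives $N/\kappa_K\to\Phi(\theta)$ in probability.

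It remains to locate $\omega^k$. If $\theta>q(\rho)$, then $\Phi(\theta)>\rho$, so whp $N\ge k$ and $\omega^k>K^{-\theta}$. If $\theta<q(\rho)$ and $\rho>0$, then whp $N<k$ and $\omega^k\le K^{-\theta}$. If $\rho=0$ and $\theta<1/D$, the same conclusion follows from $\mathbb EN\le K(1-cK^{-D\theta})^{K-1}\to0$. ∎

## C Sample complexity analysis

### C.1 Proof of Lemma 3 and Theorem 1(a)

Let $V_i(r)=\prod_d(x_i^d+r)$. We first show that, whp,
$$KV_i(r)\lesssim|N_i(r)|\lesssim1+KV_i(r)\quad\text{for all }i\text{ and all }r\in[K^{-2},2],\tag{3}$$
$$\#\{j:KV_j(0)\le u\}\lesssim u\quad\text{for all }u\ge1.\tag{4}$$

Given $x_i$, the variable $|N_i(r)|-1$ is binomial, with a mean $\nu$ within constant factors of $KV_i(r)$. By Bernstein's inequality it lies in $[\nu/2-CL,\,2\nu+CL]$ except with probability $2K^{-2}$. A union bound over $i$ and the $O(L)$ dyadic values of $r$ gives (3) for those values. Monotonicity and the inequality $V_i(2r)\le2^DV_i(r)$ extend it to all $r$.

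For $1\le u\le K$, the count in (4) has expectation at most $CuL^{D-1}$, by the Gamma law used in Appendix B. Markov's inequality with a factor $L^2$ and a union bound over dyadic $u$ give (4). For $u>K$ the bound is trivial.

We now work on the intersection of (3), (4), the event $\mathcal E$, and the event that $w:=\omega^k\ge1/K$. The last of these holds whp by Lemma 2. By (2), at the start of level $r$ every candidate satisfies
$$N_i(r/2)\subset R_i\subset N_i(2r).$$
This also holds at the first level, because $N_i(2)=[K]$.

**Step 1: a stage with $B\le K^3$ costs $\lesssim B$ pulls.** Arms are pulled only at levels with $Br^2\ge1$, and there are $O(L)$ such levels. An arm $j\in A$ lies in $N_i(2r)$ for some candidate $i$ with $|R_i|\le Br^2$. Therefore
$$KV_j(0)\le KV_i(2r)\le4^DKV_i(r/2)\lesssim|N_i(r/2)|\le Br^2.$$
By (4), $|A|\lesssim Br^2$. Since $n_\ell\lesssim r^{-2}$, the level costs $\lesssim B$ pulls.

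**Step 2: a budget $\lesssim K+w^{-2}$ certifies $k$ arms.** Let $\omega_i\ge w$. Then $N_i(w/2)=\{i\}$, so $KV_i(w/2)\lesssim1$ by (3). The function $r\mapsto V_i(r)/r^2$ is a nonnegative combination of integer powers of $r$, and is therefore convex on $(0,\infty)$. For $r\in[w/2,2]$ it follows that
$$\frac{KV_i(r)}{r^2}\le\max\Big\{\frac{4KV_i(w/2)}{w^2},\ \frac{KV_i(2)}4\Big\}\lesssim w^{-2}+K.$$
By (3), $|R_i|\lesssim(K+w^{-2})r^2$ at the start of every level $r\ge w/2$.

Hence there is $B_0\lesssim K+w^{-2}$ such that, if $B\ge B_0$, step 1 does not remove $i$ at any of these levels. By (2), $i$ is certified no later than the level with $r\in[w/2,w)$. At least $k$ arms have $\omega_i\ge w$, so FRF stops by the first stage with $B\ge B_0$.

We have $2B_0\le K^3$ for large $K$, so summing Step 1 over the stages proves Lemma 3. Together with Lemma 2, this proves Theorem 1(a). ∎

### C.2 Proof of Lemma 4

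Call the functions $\cos(2^\ell y^d)$ and $\sin(2^\ell y^d)$ the *features* of level $\ell$. Two distinct points of the cube differ in some feature, so ties have probability zero. Write $\Gamma_j=F(\mu_\ast)-F(\mu_j)$.

Fix a feature $\varphi$ of level $\ell$, and condition on all coefficients except its own, $\xi$. As a function of $\xi\in\mathbb R$, the maximum $g(\xi)=\max_aF(\mu_a)$ is convex and piecewise linear, with slopes in $[-\lambda_\ell,\lambda_\ell]$. For $h>0$, define
$$J(\xi)=g(\xi+h)+g(\xi-h)-2g(\xi)\ge0.$$
A jump of size $\sigma$ in the slope of $g$ contributes $\sigma h^2$ to $\int_{\mathbb R}J$. Thus $\int_{\mathbb R}J\le2\lambda_\ell h^2$ and $\mathbb EJ(\xi)\le\lambda_\ell h^2$. By Markov's inequality, $J(\xi)\le\lambda_\ell h/6$ except with probability $6h$.

Next, bound one of $g(\xi\pm h)$ from below by the value of arm $j$, and the other by the value of arm $\ast$. Choosing the better of the two assignments gives, for every $j$,
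$$J(\xi)\ge\lambda_\ell h\,|\varphi(\mu_j)-\varphi(\mu_\ast)|-\Gamma_j.$$
Except with probability $6h$, therefore, every $j$ with $|\varphi(\mu_j)-\varphi(\mu_\ast)|\ge1/3$ satisfies $\Gamma_j\ge\lambda_\ell h/6$. Apply this with $h=h_\ell=\eta/(12D(\ell+1)(\ell+2))$ to each of the $2D$ features of each level. The failure probabilities sum to $\eta$.

Now fix $j\ne\ast$. Choose $d$ with $|\mu_j^d-\mu_\ast^d|=r_j$, and $\ell\ge0$ with $2^\ell r_j\in(1/2,1]$. The points of the unit circle with angles $2^\ell\mu_j^d$ and $2^\ell\mu_\ast^d$ are at Euclidean distance at least $2\sin(1/4)>\sqrt2/3$. One of the two corresponding features thus differs by at least $1/3$, and
$$\Gamma_j\ge\frac{\lambda_\ell h_\ell}{6}\ge\frac{\eta\,2^{-\ell}}{288D(\ell+2)^4}.$$
The lemma follows from $2^{-\ell}\ge r_j$ and $\ell+2\le\log_2(4/r_j)$. ∎

### C.3 Proof of Theorem 3

Fix $0<p<s_1<s$ and $p'>2$. If $s>2$, choose them so that $p'<p$. Constants below depend only on these exponents and on $D,s,\Lambda$. The means are almost surely distinct.

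**Step 1: few arms are close to the maximizer.** Define
$$G=\mathbb E\Big[\frac1K\sum_{j\ne\ast}r_j^{-s_1}\ \Big|\ \mu_1,\dots,\mu_K\Big].$$
If $j\ne\ast$, then $\ast$ also maximizes $F$ among the arms other than $j$. The mean vector of this restricted maximizer is independent of $\mu_j$. Hence
$$\mathbb EG\le\max_j\sup_z\mathbb E\|\mu_j-z\|^{-s_1}\le1+\frac{\Lambda s_1}{s-s_1}.$$

Condition on the means from now on, and consider one attempt. Apply Lemma 4 with $\eta=1/20$, and Markov's inequality to the average defining $G$. Since $p<s_1$, with probability at least $0.9$ over $F$,
$$\frac1K\sum_{j\ne\ast}\Gamma_j^{-p}\le H,\qquad\text{where }H:=1+CG.\tag{5}$$
Set $B^\star=C_0H^{p'/p}K^{(p'/p-1)_+}$ for a large constant $C_0$. In Steps 2 and 3 we assume (5) and $B\ge B^\star$.

**Step 2: the search returns $\ast$ with probability at least $0.95$.** Round $m$ starts with $\lfloor K2^{-m}\rfloor\ge2$ arms and keeps at least $K2^{-m-2}$ of them. Let $\epsilon_m=(2^{m+3}H)^{-1/p}$. By (5), at most $K2^{-m-3}$ arms $j\ne\ast$ have $\Gamma_j\le\epsilon_m$. If $\ast$ is eliminated in this round, then at least $K2^{-m-3}$ arms with $\Gamma_j>\epsilon_m$ score at least as high as $\ast$.

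The function $F$ is $(3D/2)$-Lipschitz. A given such arm can therefore score that high only if its estimate, or that of $\ast$, is off by more than $\epsilon_m/(3D)$. By the subgaussian tail bound and Markov's inequality, $\ast$ is eliminated in round $m$ with probability at most
$$32D\exp\Big(-\frac{B2^m\epsilon_m^2}{18D^2(m+1)^2}\Big)\le32D\exp\Big(-\frac{cC_0\,2^{m(p'-2)/p}}{(m+1)^2}\Big).$$
The last inequality uses $H\ge1$ and $K^{(p'/p-1)_+}\ge2^{m(p'/p-1)}$. For large $C_0$, the sum over $m$ is at most $0.05$.

**Step 3: verification accepts $\ast$ with probability at least $0.9$.** The bounds on the derivatives of $F$ give $M_j:=M(\ast,j)\ge2\Gamma_j/(3D)$. Let $m_j$ be the first round from which $\vartheta_m\le M_j/2$ always holds. Since $p'>2$ and $M_j\le1$, we have $2^{m_j}\le CM_j^{-p'}\log(e/\delta_t)$.

For $m\ge m_j$, arm $j$ survives round $m$ with probability at most $\exp(-2^mM_j^2/16)\le2^{-2^{m-m_j}}$. Its expected number of pulls is thus at most $C2^{m_j}$. Arm $\ast$ is pulled no more often than all other arms together. Without the limit on its pulls, verification would therefore have expected cost at most
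$$C\log(e/\delta_t)\sum_{j\ne\ast}\Gamma_j^{-p'}\le CK\log(e/\delta_t)\,B^\star/C_0.$$
This follows from (5), by Jensen's inequality if $p'\le p$ and by the monotonicity of $\ell_p$ norms otherwise. For large $C_0$, Markov's inequality shows that the limit is exceeded with probability at most $0.1$.

**Step 4: summing the attempts.** Given the means, attempts are independent. Each attempt $t\ge t^\star:=\lceil\log_2B^\star\rceil$ stops the algorithm with probability at least $3/4$. Attempt $t$ uses at most $3K2^t$ pulls for the search and $K2^t\log(e/\delta_t)$ for verification. Hence
$$\mathbb E[\tau\mid\mu]\le CK\log(e/\delta)\sum_{t\ge1}t\,2^t\,4^{-(t-t^\star)_+}\le CK\log(e/\delta)\,B^\star\log(2B^\star).$$
If $s>2$, then $p'<p$, so $B^\star\log(2B^\star)\le CH$. Part (a) follows from $\mathbb EH\le C$. If $s\le2$, then $KB^\star=C_0(KH)^{p'/p}$. Taking $p'/p$ close to $2/s$ and applying Markov's inequality to $H$ and to $\tau$ gives part (b). ∎

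## D Lower Bounds

In this appendix, rewards are Gaussian and the algorithm is $\delta$-correct for PSI-$k$. Both lemmas use a change of measure, in the manner of [17].

**Lemma 5.** If $\omega^k>0$, then for all $n>0$ and $\eta\in(0,1)$,
$$\mathbb P_\mu(\tau\le n)\le\delta+\frac{2\delta+\sqrt{nD}\,\omega^k/\eta}{(1-\eta)^2}.$$

*Proof.* Let $W=\omega^k/\eta$, and let $\zeta_1,\dots,\zeta_K$ be independent and uniform on $[0,1]$. Define
$$\mu'_a=\frac{\mu_a+W\zeta_a\mathbf 1}{1+W}\in[0,1]^D.$$
Since $\|\mu'_a-\mu_a\|\le W$, the laws of the first $\lfloor n\rfloor$ rounds under $\mu$ and $\mu'$ have relative entropy at most $nDW^2/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{nD}\,W/2$.

Any set of $k$ arms contains an arm $i$ such that $M(i,j)\le\omega^k$ for some $j\ne i$. Arm $j$ dominates $i$ in $\mu'$ whenever $\zeta_j-\zeta_i>\eta$, which has probability $(1-\eta)^2/2$. Under $\mathbb P_\mu$ the output is independent of $\zeta$, so
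$$\frac{(1-\eta)^2}{2}\,\mathbb P_\mu(\tau\le n,\ |\hat S|=k)\le\mathbb E_\zeta\,\mathbb P_\mu\big(\tau\le n,\ \hat S\not\subset\mathcal S^\star(\mu')\big)\le\delta+\frac{\sqrt{nD}\,W}{2}.$$
An output of any other size is incorrect for $\mu$, and so has probability at most $\delta$. ∎

**Lemma 6.** Let all means lie in $[0,1)^D$. Choose weights $0<v_j\le\|x_j\|_2^{-2}$ with sum $\Sigma$. If $\eta<1/2$ and $\max_jv_j\le\eta\Sigma$, then
$$\mathbb P_\mu(\tau\le\eta^3\Sigma)\le\frac{\delta+\eta}{1-2\eta}.$$

*Proof.* Let $E_j$ be the event that the algorithm stops after at most $\eta^2v_j$ pulls of $j$, with $\hat S\ne\{j\}$. If $\mu_j$ is replaced by $\mathbf 1$, the only correct answer is $\{j\}$. The event $E_j$ involves only the first $\lfloor\eta^2v_j\rfloor$ samples of arm $j$, so Pinsker's inequality gives $\mathbb P_\mu(E_j)\le\delta+\eta$.

If $\tau\le\eta^3\Sigma$, the arms pulled more than $\eta^2v_j$ times have total weight at most $\eta\Sigma$. Then $\sum_jv_j\mathbb 1_{E_j}\ge(1-2\eta)\Sigma$, and Markov's inequality concludes the proof. ∎

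*Proof of Theorem 1(b).* If $\gamma=1$, apply Lemma 6 with $v_j=1/D$. Otherwise, apply Lemma 5 with $n=K^{2q(\rho)-\varepsilon}$, for which $\sqrt n\,\omega^k\to0$ in probability by Lemma 2. In both cases, let $K\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 4(a).* Since $\delta<1/3$, Lemma 5 with small $\eta$ and $n=c(\omega^1)^{-2}$ gives $\mathbb E[\tau\mid\mu]\ge c(\omega^1)^{-2}$. Suppose that arms 1 and 2 lie in $[1/2,1]^D$ within distance $r$ of each other, and that all other arms lie in $[0,1/2)^D$. Then $\omega^1\le r$. Thus $\mathbb P(\omega^1\le r)\ge c_Kr^D$ for small $r$, with $c_K>0$, and $\mathbb E[(\omega^1)^{-2}]=\infty$ when $D\le2$.

For $D=2$, take $v_j=\min\{\|x_j\|_2^{-2},K\}$. Its mean is of order $L$ and its variance is $O(KL)$. By Chebyshev's inequality, whp $\Sigma\ge cKL$. Lemma 6 with a small fixed $\eta$ gives the second claim. ∎

*Proof of Theorem 4(b).* Fix a large integer $m$ and set $m'=m+2D-3>m$. Let the $x_a$ be uniform on the region
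$$0<x^D<\tfrac12,\qquad0<x^1<(x^D)^m,\qquad x^D<x^d<x^D+(x^D)^2\quad(1<d<D).$$
Then $(2x_a^D)^{m'}$ is uniform on $(0,1)$. Let $b$ minimize $x_a^D$ and set $u=x_b^D$, so that $u=K^{-1/m'+o(1)}$ in probability.

The ratio of the two smallest values of $x_a^D$ has a law that does not depend on $K$ and has no atom at one. Hence, whp, every $a\ne b$ has $x_a^D>u+u^2$, and so is worse than $b$ in coordinates $2,\dots,D$. It follows that $\omega_a\le M(a,b)\le x_b^1\le u^m$ for all $a\ne b$.

Given $u$, the coordinate $x_b^1$ is uniform on $(0,u^m)$, so it equals $K^{-m/m'+o(1)}$ in probability. On the other hand, $\min_ax_a^1\le K^{-1+o(1)}$. The best arms for the first and last objectives are therefore distinct whp, and both have positive margins. We conclude that the second largest margin satisfies $0<\omega^2\le K^{-m/m'+o(1)}$. Choose $m$ with $2m/m'>2-\varepsilon$ and apply Lemma 5. ∎

## E The exponent of Adaptive Pareto Exploration

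We recall APE with zero tolerance [15]. Let $T_a$ be the current number of pulls of arm $a$. Let $M^\pm(i,j)=\hat M(i,j)\pm\beta_{ij}$, where $\hat M$ uses the current empirical means and $\beta_{ij}$ is the pairwise bonus of [15, Section 3.2]. Uniformly over the first $K^2$ rounds, this bonus satisfies
$$\beta_{ij}^2=(4+o(1))\,L\,(1/T_i+1/T_j).$$
Set $\mathrm{OPT}=\{i:\min_{j\ne i}M^-(i,j)>0\}$. After pulling each arm once, APE selects
$$b=\arg\max_{i\notin\mathrm{OPT}}\ \min_{j\ne i}M^+(i,j),\qquad b'=\arg\min_{j\ne b}M^-(b,j),$$
and pulls the less sampled of the two. When it stops, either $|\mathrm{OPT}|\ge k$, or every $i\notin\mathrm{OPT}$ has $M^+(i,j)<0$ for some $j$.

*Proof of Theorem 2, upper bound.* Let $w=K^{-\theta}$ with $q(\rho)<\theta<1$. By Lemma 2, whp $\omega^k\ge w$ and $|\mathcal S^\star|\lesssim1$.

Adding $t\mathbf 1$ to $\mu_a$ adds $t$ to $\omega_a$. The cube is swept by the lines of direction $\mathbf 1$ issued from its $D$ lower faces. Given the other arms, the set of values of $\mu_a$ with $|\omega_a|\le r$ thus has volume at most $2Dr$. Consequently
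$$\mathbb E\big[\max(|\omega_a|,w)^{-2}\big]=\int_w^\infty2r^{-3}\,\mathbb P(|\omega_a|\le r)\,dr\le C/w.$$
By Markov's inequality, the right-hand side of (1) is whp $\lesssim K/w+w^{-2}\le2K^{1+\theta}$. Take $\theta$ close to $q(\rho)$. ∎

*Proof of Theorem 2, lower bound.* Let $w=K^{-\theta}$ with $0<\theta<q(\rho)$, so that whp $0<\omega^k\le w$. We may assume $\tau\le K^2$.

**Step 1: the confidence intervals of most arms have slack.** Let $Z_a=\max_{n\le K^2}n\|\hat\mu_{a,n}-\mu_a\|^2$, where $\hat\mu_{a,n}$ is the average of the first $n$ samples. The subgaussian maximal inequality, applied on geometric blocks of ratio $5/4$, gives
$$\mathbb P(Z_a>z\mid\mu)\le CLe^{-2z/5}.$$
Call $a$ *calm* if $Z_a\le L/5$. Since $|\mathcal S^\star|\lesssim1$ and $Kw$ is a positive power of $K$, the following hold whp:

- every arm has $Z_a\le3L$;
- every Pareto optimal arm is calm;
- at least $cKw$ dominated arms are calm and satisfy $x_a^1\le w$.

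By the Cauchy–Schwarz inequality, if $i$ or $j$ is calm, then at all times up to $K^2$,
$$|\hat M(i,j)-M(i,j)|\le\sqrt{3.2\,L\,(1/T_i+1/T_j)}\le0.9\,\beta_{ij}.\tag{6}$$

**Step 2: some selected pair has a small bonus.** Every dominated arm is dominated by a Pareto optimal arm, so (6) implies $\mathrm{OPT}\subset\mathcal S^\star$ at all times. It also implies $M^+(i,j)>0$ for $i\in\mathcal S^\star$. Since $|\mathcal S^\star|\ge k$, both stopping conditions give $|\mathrm{OPT}|\ge k$.

At the stopping time there are thus $i\in\mathrm{OPT}$ and $j\ne i$ with $M(i,j)\le w$. For this pair, $\beta_{ij}<\hat M(i,j)\le w+0.9\beta_{ij}$, so $T_i\ge cL/w^2$.

Consider the last round in which $i$ was pulled. In that round $i$ was the less sampled of $b$ and $b'$, so $\beta_{bb'}\le Cw$. Because $b\notin\mathrm{OPT}$, the choice of $b'$ gives $M^-(b,b')\le0$. Hence $M^+(b,b')\le2\beta_{bb'}\le Cw$.

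**Step 3: the arms near a face are heavily sampled.** In the same round, the choice of $b$ implies that every dominated arm $a$ has some $j\ne a$ with $M^+(a,j)\le Cw$. If $a$ is calm and $x_a^1\le w$, then $M(a,j)\ge-w$, and (6) gives
$$-w+0.1\,\beta_{aj}\le M^+(a,j)\le Cw.$$
Therefore $T_a\ge cL/w^2$. There are at least $cKw$ such arms, so $\tau\ge cLK/w\ge K^{1+\theta}$ for large $K$. Taking $\theta$ close to $q(\rho)$ completes the proof. ∎
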